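# Distinguishing Distributions When Samples Are Transformed Adaptively: Tight Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal wants to accept an agent whose samples come from a known good distribution, and to reject every agent whose distribution is $\epsilon$-far from being able to imitate it. The agent may transform each sample along a partial order, in a way that depends on the history. For an order with $n$ elements and width $\rho$, Zhang, Cheng and Conitzer (2019) showed that $O(\rho\ln(1+n/\rho)\ln(1/\delta)/\epsilon^2)$ samples suffice for error probability $\delta$.

We show that the worst-case sample complexity is
$$\Theta\Big(\big(r+\sqrt{\rho\ln(1/\delta)}+\ln(1/\delta)\big)/\epsilon^2\Big),$$
where $r\le\rho$ is the width left after deleting isolated elements. On every individual order this expression is correct up to a factor $r^{O(\epsilon)}\ln r$, and a factor of this form is unavoidable. When the agent can only hide samples, the answer at constant confidence is $\Theta(\rho/\epsilon+\rho/(\epsilon^2\ln\rho))$, which beats uniform convergence. Without a partial order, exponentially many samples can be necessary.

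## 1 Introduction

An impostor who follows a fixed routine leaves statistical traces. An impostor who keeps track of what he has already shown can erase them as he goes. How much longer must he be watched?

**Example.** Each day, a licensing board examines a candidate on one of $m$ subjects, drawn at random, and records the subject and the result. A candidate can fail on purpose, but cannot pass on purpose. The board wants a generalist, who passes every subject with probability $1/2$. The candidate is in fact a specialist. He passes his strong subjects with probability $0.8$ and his weak ones with probability $0.4$. As far as the board knows, independent fair coins decided which subjects are weak.

If he always follows the same rule, an identity test exposes him in $O(\sqrt m)$ days. But he can do better. When a subject first comes up, an observer would put his chance of passing at $0.6$, so he throws away one pass in six. After a recorded failure the observer's estimate is $8/15$, and he next throws away one pass in sixteen. After a recorded pass it is $2/3$, and he throws away one in four. Each recorded result is then a fair coin. His record is distributed exactly like a generalist's until some subject comes up a third time, which takes about $m^{2/3}$ days.

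This is an instance of the model of Zhang, Cheng and Conitzer [16]. Write $L=\ln(1/\delta)$. Their main guarantee against adaptive agents [16, Theorem 6] uses $2\rho\ln(1+n/\rho)L/\epsilon^2$ samples, and their only lower bound is $\Omega(1/\epsilon^2)$. This leaves open whether adaptive agents are any harder to catch than non-adaptive ones. We prove the following.

- The optimal bound in terms of $r,\rho,\epsilon,\delta$ is $\Theta((r+\sqrt{\rho L}+L)/\epsilon^2)$ (Theorems 2 and 4). In terms of the width alone it is $\Theta((\rho+L)/\epsilon^2)$.
- Adaptivity is costly on every order with large $r$. For $\epsilon=O(1/\ln r)$, the same expression gives the complexity of each order up to one logarithm (Theorem 3).
- On two natural orders, new policies use fewer samples than uniform convergence requires. For hidden samples our policy is optimal up to a constant (Theorem 5).
- On general graphs with $N$ vertices, the worst-case complexity is $2^{\Theta(N)}L/\epsilon^2$ (Theorem 1).

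### 1.1 Related Work

The model, the directed total variation distance, and the idea of comparing empirical frequencies on all prefixes come from [16]. The monotone functions on a partial order are known to have VC dimension equal to its width [3]; Zhang and Conitzer [17] prove related bounds for incentive-compatible classifiers. Inserting this fact into the argument of [16] gives $O((\rho+L)/\epsilon^2)$, and we regard that as the bound to beat. Theorem 2 simply combines it with the identity tester of [7]. The new arguments are the lower bounds and the policies of Theorem 5.

For i.i.d. data, Diakonikolas, Kane and Nikishkin [9] test identity with respect to unions of intervals, and Bun, Desai and Ferreira Pinto [5] consider general classes of distinguishers. The VC dimension yields only square-root lower bounds in that setting.

The closest lower bound is due to Acharya, Sun and Zhang [1]. It shows that identity testing needs linearly many samples when an adversary sees the whole data set and rewrites a constant fraction of its choice. Our agent sees no future samples and can only move along the order, so their attack is not available to him. Adaptivity in contamination models is also studied in [4, 6].

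Our hard distributions are indexed by random signs, following Paninski [14]. The idea that an informed player should manage the observer's posterior goes back to Aumann and Maschler [2] and to Kyle's insider [12]. Charging revealed information to a relative entropy budget is familiar from reputation theory [11]. Splitting heavy elements into cells, as in Theorem 5, is a standard device [8].

## 2 Preliminaries

We use the model of [16]. There are finite sets $S$ of samples and $\Sigma$ of signals, and a bipartite graph $G=(S\cup\Sigma,E)$ in which every sample has a neighbor. In round $t$, an agent of type $b\in\Delta(S)$ draws a fresh sample $s^t\sim b$ and sends a signal $\sigma^t$ with $(s^t,\sigma^t)\in E$.

A *reporting strategy* $R$ is a randomized map from samples to neighboring signals. We write $b\to_R\alpha$, or $b\to\alpha$, if it turns $b$ into $\alpha\in\Delta(\Sigma)$. An *adaptive* agent chooses $R$ in each round as a function of his past signals. A *policy* $f$ is a possibly randomized map from $\Sigma^T$ to accept or reject. The largest acceptance probability that an adaptive agent of type $b$ can reach is $p_{\rm ada}(f,b,T)$.

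For $A\subseteq\Sigma$, let $\mathrm{pre}(A)$ be the set of samples with a neighbor in $A$. By [16, Proposition 1], the directed total variation distance is
$$d_{\rm DTV}(g,b)=\max_{A\subseteq\Sigma}\big(g(\mathrm{pre}(A))-b(\mathrm{pre}(A))\big).$$

**Definition 1** (Sample Complexity). $T^*(G,\epsilon,\delta)$ is the least $T$ such that, for every $g\in\Delta(S)$, some policy $f$ satisfies $p_{\rm ada}(f,g,T)\ge1-\delta$, and $p_{\rm ada}(f,b,T)\le\delta$ for all $b$ with $d_{\rm DTV}(g,b)\ge\epsilon$.

We call $G$ a *partial order* if $S=\Sigma$ and $E$ is reflexive, transitive and antisymmetric. We then write $s\succeq s'$ for $(s,s')\in E$ and assume $n=|S|\ge2$. The sets $\mathrm{pre}(A)$ are the upward closed sets, called *prefixes*. The *width* $\rho$ is the size of a largest antichain.

**Definition 2** (Active Width). An element is *isolated* if it is comparable to no other element. The *active width* $r$ is the width of the order on the non-isolated elements. Thus there are $\rho-r$ isolated elements.

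Throughout, $0<\delta\le1/3$, $L=\ln(1/\delta)$, and $0<\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0\le1/24$. All implied constants are absolute. Besides textbook inequalities, the proofs use four published results.

**Fact 1** (Supply and demand [10]). $b\to\alpha$ holds iff, for every $W\subseteq\Sigma$, the samples all of whose neighbors lie in $W$ have $b$-mass at most $\alpha(W)$.

**Fact 2** (Uniform convergence [15]). For a set family of VC dimension $d$, given $O((d+L)/\epsilon^2)$ i.i.d. samples, with probability at least $1-\delta$ all empirical frequencies are within $\epsilon$ of the true probabilities.

**Fact 3** (Identity testing [7]). On $N\ge2$ points, $O((\sqrt{NL}+L)/\epsilon^2)$ i.i.d. samples and polynomial time suffice to tell a known distribution from all distributions at total variation distance at least $\epsilon$, with error $\delta$. For the uniform distribution this number is optimal up to a constant.

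**Fact 4** (Expanders [13]). For every even $m$ there is a $16$-regular bipartite multigraph on $m$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{15}<8$.

## 3 Structural Results on Imitation

This section provides the tools for our lower bounds. All proofs appear in the appendices. We first note that the agent may be given a memory at no cost.

**Proposition 1** (Private Memory). *Suppose an agent chooses each signal using private randomness and all samples drawn so far. Then some adaptive strategy produces the same distribution of reports.*

The specialist in the example did not imitate the generalist for each possible set of weak subjects. He did so only on average over these sets. The next proposition says that this is enough.

**Proposition 2** (Imitation on Average). *Let $G$ be a partial order, let $g\in\Delta(S)$, and let $x$ be a random index of a finite family $(b_x)$ of types. Suppose an agent of type $b_x$, who knows $x$, produces in each round $t$ an element $z^t\preceq s^t$, without seeing future samples. Let $(z^t)$ be adapted to a filtration $(\mathcal F_t)$. Let $\tau$ be a stopping time such that, on $\{\tau\ge t\}$, the law of $z^t$ given $\mathcal F_{t-1}$ is $g$. If*
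$$\Pr[\tau<T]+\Pr[d_{\rm DTV}(g,b_x)<\epsilon]<1/3,$$
*then $T^*(G,\epsilon,\delta)>T$.*

In the example, the deception breaks down once the observer learns enough about one subject. For a tight bound we need a deception that survives until the observer has learned a constant fraction of all the hidden information. An expander achieves this by letting the agent route samples around the coordinates that have been exposed.

**Definition 3** (Pair Graph). Let $m$ be even and let $H$ be the multigraph of Fact 4 on $[m]$, which has $8m$ edges. The signals are $\Lambda=[m]\times\{\pm1\}$, and $u$ is the uniform distribution on $\Lambda$. The samples are:

- $32m$ *pairs* $(e,a,a')$, where $e=\{i,j\}$ is an edge with $i<j$ and $a,a'\in\{\pm1\}$. This pair is adjacent to $(i,a)$ and $(j,a')$.
- One *wildcard* $\top$, adjacent to all of $\Lambda$. We also write $\top$ for the point mass on it.

For $x\in\{\pm1\}^m$, let $c_x$ be uniform on the $8m$ pairs $(e,x_i,x_j)$. For a distribution $\pi$ on $\{\pm1\}^m$, let $c_\pi=\mathbb E_{x\sim\pi}c_x$. Let $\pi_0$ be uniform on $\{\pm1\}^m$.

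No sample from $c_x$ has a neighbor in $A_x=\{(i,-x_i):i\in[m]\}$. Nevertheless, with some help from the wildcard, these distributions can imitate a great deal.

**Proposition 3** (Robust Routing). *In the pair graph:*

1. *If $\mathrm{KL}(\pi\|\pi_0)\le m/162$, then $\frac34c_\pi+\frac14\top\to u$.*
2. *For $y\in[-1,1]^m$, let $\gamma_y(i,a)=(1+ay_i/2)/(2m)$. If $\langle x,y\rangle\ge-m/5$, then $0.3\,c_x+0.7\,\top\to\gamma_y$.*

## 4 Exponential Sample Complexity in the General Case

For general graphs, [16, Theorem 4] handles a finite list of bad types by giving each its own phase. One might hope for a single efficient policy against all bad types, as in the ordered case. No such policy exists, even with unlimited computation.

**Theorem 1** (Any Bad Distribution, General Graphs). *For all large $N$, the maximum of $T^*(G,\epsilon,\delta)$ over graphs with $|S|+|\Sigma|\le N$ is $2^{\Theta(N)}L/\epsilon^2$.*

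The reason is the second part of Proposition 3. Whatever the good agent does in a given round, all but an exponentially small fraction of the bad types can copy it exactly.

## 5 Tight Bounds When Signals Are Partially Ordered

We begin with the upper bound. It removes the dependence on $n$ from [16, Theorem 6] and improves the dependence on $\delta$. Only the active width is charged linearly.

**Theorem 2** (Efficient Policy). *For every partial order,*
$$T^*(G,\epsilon,\delta)=O\left(\frac{r+\sqrt{\rho L}+L}{\epsilon^2}\right).$$
*The policy runs in polynomial time, and the good agent passes by reporting truthfully. It remains sound if the bad agent sees all his samples before reporting.*

Next, the specialist's deception can be carried out in every order, and it can be sustained far longer than in the example.

**Theorem 3** (Lower Bound for Every Order). *For every partial order,*
$$T^*(G,\epsilon,\delta)=\Omega\left(\frac1{\epsilon^2}\left(\frac{r^{1-64\epsilon}}{\ln(r+2)}+\sqrt{\rho L}+L\right)\right),$$
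*where the first term is read as $0$ if $r=0$. In particular, for $\epsilon\le1/\ln(r+2)$, Theorem 2 is optimal on every order up to a factor $O(\ln(r+2))$.*

For comparison, $O(\sqrt\rho/\epsilon^2)$ samples suffice against non-adaptive agents when $\delta=1/3$. Indeed, by Dilworth's theorem we can list $S$ as $\rho$ consecutive chains, so that every prefix is a union of at most $\rho$ intervals. The tester of [9] uses $O(\sqrt\rho/\epsilon^2)$ i.i.d. samples to detect a discrepancy of $\epsilon$ on any such union. So for $\epsilon\le1/\ln(\rho+2)$, adaptivity costs a factor $\Omega(\sqrt\rho/\ln(\rho+2))$ on every order without isolated elements.

The pair graph removes the loss in Theorem 3 completely.

**Theorem 4** (Matching Lower Bound). *For all integers $\rho\ge2$ and $0\le r\le\rho$, there is a partial order $G$ with width $\rho$, active width $r$, at most $3\rho$ elements and no chain of three elements, such that for all $\epsilon$ and $\delta$,*
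$$T^*(G,\epsilon,\delta)=\Theta\left(\frac{r+\sqrt{\rho L}+L}{\epsilon^2}\right).$$

On other orders that loss is real, because the principal can do better than estimate the mass of every prefix.

**Definition 4** (Omission and Wildcard Orders). The *omission order* has elements $[r]\cup\{\bot\}$, and its only strict relations are $i\succ\bot$. Here the agent can hide any sample. The *wildcard order* has elements $[r]\cup\{\top\}$, and its only strict relations are $\top\succ i$. Here one kind of sample can be turned into anything. Both have width and active width $r$.

**Theorem 5** (Policies beyond Uniform Convergence). *Let $r\ge2$ and $\delta=1/3$.*

1. *For the omission order, $T^*=\Theta\left(\dfrac r\epsilon+\dfrac r{\epsilon^2\ln r}\right)$.*
2. *For the wildcard order, $\Omega\left(\dfrac{r^{1-64\epsilon}}{\epsilon^2\ln r}\right)\le T^*\le O\left(\dfrac{r^{1-\epsilon/808}}{\epsilon^2\ln r}\right)$.*

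Both policies compute a score that manipulation can only increase. The score rewards unusually rare signals in the first case, and collisions of $\Theta(1/\epsilon)$ signals in the second. The second part shows that the first term of Theorem 3 cannot be improved, apart from the constant in the exponent.

## 6 Future research

We have not determined the complexity of each individual order up to a constant. At constant confidence and without isolated elements, it lies between $r^{1-O(\epsilon)}/(\epsilon^2\ln r)$ and $r/\epsilon^2$, and both ends occur. Our examples suggest that some notion of expansion decides where an order falls. The exact exponent for the wildcard order and the optimal dependence on $\delta$ in Theorem 5 also remain open.

## A Proofs for Section 3

*Proof of Proposition 1.* After signal history $h$, let the adaptive strategy map $s$ to $\sigma$ with probability
$$\Pr[\sigma^t=\sigma\mid s^t=s,\ (\sigma^1,\dots,\sigma^{t-1})=h].$$
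If the conditioning event is null, use any valid signal. The sample $s^t$ is independent of the earlier signals, so the law of $\sigma^t$ given $h$ is unchanged. Induction on $t$ finishes the proof. □

*Proof of Proposition 2.* Suppose $T^*\le T$. A policy may ignore rounds, so some $T$-round policy meets Definition 1 for $g$. Let $\mathcal R$ be an optimal adaptive strategy for $g$. Let type $b_x$ apply $\mathcal R$ to $z^1,z^2,\dots$ as though these were his samples. This is valid by transitivity and is covered by Proposition 1.

Replacing each $z^t$ with $t>\tau$ by a fresh draw from $g$ gives an i.i.d. sequence from $g$. The first $T$ terms change only if $\tau<T$. Hence the acceptance probability, averaged over $x$, is at least $2/3-\Pr[\tau<T]$. By Definition 1 it is at most $1/3+\Pr[d_{\rm DTV}(g,b_x)<\epsilon]$, a contradiction. □

*Proof of Proposition 3.* Let $V\subseteq[m]$ have size $vm$ and span $e(V)$ edges of $H$. Split its indicator vector into a constant part and an orthogonal part. Fact 4 gives
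$$2e(V)\le16v^2m+8v(1-v)m,\qquad\text{so}\qquad \frac{e(V)}{8m}\le\frac{v(1+v)}2.$$

We verify the condition of Fact 1. It is trivial for $W=\Lambda$, so fix $W\ne\Lambda$. Call a sample *trapped* if all its neighbors lie in $W$. The wildcard is not trapped. Let $V_x=\{i:(i,x_i)\in W\}$ and $v_x=|V_x|/m$. The trapped mass under $c_x$ is
$$\frac{e(V_x)}{8m}\le\frac{v_x(1+v_x)}2\le v_x.\tag{1}$$

*Part 1.* Let $w=|W|/m$, so that $u(W)=w/2$ and $v_x\le w$. If $w\le1/3$, then (1) bounds the trapped mass by $\frac34\cdot\frac23w=w/2$.

Suppose $w>1/3$, and let $M_i=\mathbb E_\pi x_i$. Subadditivity of entropy and Pinsker's inequality give $\frac12\sum_iM_i^2\le\mathrm{KL}(\pi\|\pi_0)\le m/162$. By Cauchy–Schwarz, $\frac1m\sum_i|M_i|\le1/9$. Therefore
$$\mathbb E_\pi v_x=\frac1m\sum_{(i,a)\in W}\frac{1+aM_i}2\le\frac w2+\frac1{18}.$$
The trapped mass is at most $\frac34(\frac w2+\frac1{18})\le\frac w2$.

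*Part 2.* Every signal has $\gamma_y$-mass between $\frac1{4m}$ and $\frac3{4m}$. If $v_x\le2/3$, the trapped mass is at most $0.3\cdot\frac56v_x=v_x/4\le\gamma_y(W)$.

Suppose $v_x>2/3$. The set $\{(i,x_i):i\in[m]\}$ has $\gamma_y$-mass $\frac12+\frac{\langle x,y\rangle}{4m}\ge0.45$, and $W$ misses $(1-v_x)m$ of its elements. Hence $\gamma_y(W)\ge0.45-0.75(1-v_x)\ge0.3v_x$, which by (1) is at least the trapped mass. □

## B Proofs for Section 4

*Proof of Theorem 1.* The upper bound uses phases, as in [16]. Give each $A\subseteq\Sigma$ its own block of $\lceil2\ln(2^N/\delta)/\epsilon^2\rceil$ rounds. Accept iff, in every block, the fraction of signals in the corresponding $A$ is at least $g(\mathrm{pre}(A))-\epsilon/2$. The good agent sends a signal in $A$ whenever he can. By Hoeffding's inequality he fails each block with probability at most $\delta/2^N$. A bad agent can send a signal in $A$ only from a sample in $\mathrm{pre}(A)$, so he passes the block of his separating set with probability at most $\delta$.

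For the lower bound, take the largest even $m$ with $37m+1\le N$. Add two kinds of samples to the pair graph:

- a *rigid* copy of each signal, adjacent only to that signal;
- for each $i\in[m]$, a *free* sample adjacent to $(i,1)$ and $(i,-1)$.

The graph has $37m+1$ vertices. Write $u$ also for the uniform distribution on rigid samples, and let $\nu$ be uniform on free samples. Put $\theta=20\epsilon$ and
$$g=(1-\tfrac\theta2)u+\tfrac\theta2\nu,\qquad b_x=(1-\theta)u+\theta(0.3\,c_x+0.7\,\top).$$
Then $g(\mathrm{pre}(A_x))=\frac12+\frac\theta4$ and $b_x(\mathrm{pre}(A_x))=\frac12+\frac\theta5$. So $d_{\rm DTV}(g,b_x)\ge\epsilon$ for every $x$.

Every signal distribution that $g$ can report has the form $\alpha_y=(1-\theta)u+\theta\gamma_y$ with $y\in[-1,1]^m$. It satisfies $\mathrm{KL}(\alpha_y\|u)\le\chi^2(\alpha_y\|u)\le\theta^2/4$.

Fix a successful $T$-round policy and an optimal strategy for $g$, and let $P$ be the law of the resulting report. After a history at which this strategy reports $\alpha_y$, let $b_x$ report $\alpha_y$ if $\langle x,y\rangle\ge-m/5$, and $\alpha_0=u$ otherwise. Both are possible by Proposition 3. Let $Q_x$ be the law of his report.

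For fixed $y$ and uniform $x$, Hoeffding's inequality gives $\Pr[\langle x,y\rangle<-m/5]\le e^{-m/50}$. Since $P$ does not depend on $x$, the chain rule yields
$$\mathbb E_x\,\mathrm{KL}(P\|Q_x)\le Te^{-m/50}\theta^2/4.$$
The policy accepts with probability at least $1-\delta$ under $P$ and at most $\delta$ under each $Q_x$. By data processing, $\mathrm{KL}(P\|Q_x)\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge L/5$. Hence $T\ge e^{m/50}L/(500\epsilon^2)$. □

## C Proofs for Section 5

*Proof of Theorem 2.* Let $S_0$ be the set of isolated elements, $S_1=S\setminus S_0$, and $\bar\alpha$ the empirical distribution of the report. The policy rejects if either of the following tests does.

1. Reject if some prefix $A\subseteq S_1$ has $g(A)-\bar\alpha(A)>\epsilon/4$.
2. Merge $S_1$ into a single symbol. Run the tester of Fact 3 for the merged version of $g$, with distance $\epsilon/2$ and error $\delta/2$.

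If $s\succ s'$, every prefix containing $s'$ contains $s$. So the prefixes inside $S_1$ shatter only antichains of $S_1$, and their VC dimension is at most $r$. By Fact 2, with probability at least $1-\delta/2$, the untransformed samples estimate all these prefixes within $\epsilon/5$. The second test involves at most $\rho+1$ symbols. Thus the stated number of rounds suffices for both tests, and a truthful good agent passes with probability at least $1-\delta$.

Suppose $g(A)-b(A)\ge\epsilon$ for a prefix $A$. Then the gap is at least $\epsilon/2$ on $A_1=A\cap S_1$ or on $A\cap S_0$.

In the first case, $A_1$ is a prefix, and no transformation moves a sample into a prefix from outside it. So $\bar\alpha(A_1)\le b(A_1)+\epsilon/5<g(A_1)-\epsilon/4$ with probability at least $1-\delta/2$, and the first test rejects. In the second case, the merged report equals the merged sample sequence whatever the agent does. So the second test rejects with probability at least $1-\delta/2$.

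The maximum needed in the first test equals $d_{\rm DTV}(g,\bar\alpha)-\sum_{s\in S_0}(g(s)-\bar\alpha(s))_+$. It is computable in polynomial time by a minimum cut [16, Corollary 1]. □

*Proof of Theorem 3.* We first obtain the last two terms. If $\rho\ge2$, let $g$ be uniform on a maximum antichain. For $b$ supported on this antichain, $d_{\rm DTV}(g,b)$ is the total variation distance. A policy composed with the good agent's optimal strategy is therefore a uniformity tester, and Fact 3 applies. If $\rho=1$, take $s\succ s'$, let $g$ be uniform on $\{s,s'\}$, and let $b(s)=\frac12-\epsilon$, $b(s')=\frac12+\epsilon$. The same composition distinguishes two coins, which takes $\Omega(L/\epsilon^2)$ samples.

For the first term we may now assume $r\ge40$. Let $m=\lceil r/2\rceil$ and $\theta=8\epsilon\le1/3$.

*The types.* Introduce $2m$ formal labels $h_i,l_i$. Let $\tilde g$ be uniform on them. For uniform $x\in\{\pm1\}^m$, let
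$$\tilde b_x(h_i)=\frac{1+\theta-2\theta x_i}{2m},\qquad\tilde b_x(l_i)=\frac1m-\tilde b_x(h_i).$$
An antichain of $r$ non-isolated elements contains $w_1,\dots,w_m$ that all have a strictly smaller element, or all have a strictly larger one. In the first case put $\phi(h_i)=w_i$ and choose $\phi(l_i)\prec w_i$. In the second put $\phi(l_i)=w_i$ and choose $\phi(h_i)\succ w_i$. The map $\phi$ need not be injective. Let $g$ and $b_x$ be the images of $\tilde g$ and $\tilde b_x$ under $\phi$.

Let $I=\{i:x_i=1\}$, and recall that the $w_i$ form an antichain. In the first case, the upward closure of $\{w_i:i\in I\}$ is a prefix whose preimage under $\phi$ is exactly $\{h_i:i\in I\}$. In the second, the downward closure has preimage exactly $\{l_i:i\in I\}$, and its complement is a prefix. Either way, $d_{\rm DTV}(g,b_x)\ge\theta|I|/(2m)$. Hence
$$\Pr[d_{\rm DTV}(g,b_x)<\epsilon]\le\Pr[|I|<m/4]\le e^{-m/8}<1/10.$$

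*The strategy.* On sample $s$, the agent draws a label from $\tilde b_x$ conditioned on its image being $s$. These labels are i.i.d. from $\tilde b_x$. He may lower $h_i$ to $l_i$, and he lets $z^t$ be the image of the resulting *output label*.

Let $\mathcal F_t$ be generated by the first $t$ output labels, and let $M_i^t=\mathbb E[x_i\mid\mathcal F_t]$. Let $\tau$ be the first time some $M_i^t$ exceeds $1/2$. In a round $t\le\tau$, write $M_i=M_i^{t-1}$. The agent keeps $h_i$ with probability $1/(1+\theta-2\theta M_i)\le1$ and lowers it otherwise. After $\tau$ he acts arbitrarily.

Put $\kappa_i=2\theta/(1+\theta-2\theta M_i)\le2\theta$. Given $x$ and $\mathcal F_{t-1}$, the output labels $h_i$ and $l_i$ have probabilities
$$\frac{1-\kappa_i(x_i-M_i)}{2m}\qquad\text{and}\qquad\frac{1+\kappa_i(x_i-M_i)}{2m}.$$
Given $\mathcal F_{t-1}$ alone, the output label is therefore uniform, and $z^t$ has law $g$.

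*The stopping time.* Each of these likelihoods depends on one coordinate of $x$, so the posterior remains a product distribution. By Bayes' rule, $M_i$ changes by $-\kappa_i(1-M_i^2)$ on output $h_i$, by $+\kappa_i(1-M_i^2)$ on output $l_i$, and not at all otherwise.

Let $\eta=4\ln(10m)$. In each round up to $\tau$, the conditional expectation of $e^{\eta M_i}$ grows by a factor at most $1+\omega$, where
$$\omega=\frac{\cosh(2\theta\eta)-1}m\le\frac{2\theta^2\eta^2e^{2\theta\eta}}m.$$
So $\exp(\eta M_i^{t\wedge\tau}-\omega t)$ is a nonnegative supermartingale starting at $1$. Take any
$$T\le\frac m{8\theta^2\eta e^{2\theta\eta}}=\frac{m\,(10m)^{-64\epsilon}}{2048\,\epsilon^2\ln(10m)},$$
so that $\omega T\le\eta/4$. The maximal inequality and a union bound give $\Pr[\tau<T]\le me^{-\eta/2+\omega T}\le1/10$. Proposition 2 completes the proof. □

*Proof of Theorem 4.* If $r<69$, take $r$ disjoint two-element chains and $\rho-r$ isolated elements, and apply Theorems 2 and 3.

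Otherwise let $m$ be the largest even number with $34m+1\le r$. View the pair graph as a two-level order on $34m+1$ elements, with each pair and $\top$ placed above its neighbors in $\Lambda$. It has no isolated element and has width at most $r$. Add disjoint two-element chains until the width is $r$, and then add $\rho-r$ isolated elements. The result has at most $3\rho$ elements. By Theorems 2 and 3, it remains to prove $T^*=\Omega(m/\epsilon^2)$.

*The types.* Let $\theta=4\epsilon$, let $x\sim\pi_0$, and put
$$g=u,\qquad b_x=(1-\theta)u+\theta\big(\tfrac34c_x+\tfrac14\top\big).$$
Then $g(\mathrm{pre}(A_x))=\frac12$ and $b_x(\mathrm{pre}(A_x))=\frac12-\frac\theta4$. So $d_{\rm DTV}(g,b_x)\ge\epsilon$ for every $x$.

*The strategy.* Let $\mathcal F_t$ be generated by $z^1,\dots,z^t$, and let $\pi_t$ be the posterior of $x$ given $\mathcal F_t$. Put $K_t=\mathrm{KL}(\pi_t\|\pi_0)$, and let $\tau$ be the first time $K_t>m/162$.

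In a round $t\le\tau$, Proposition 3 gives a strategy $R$ with $\frac34c_{\pi_{t-1}}+\frac14\top\to_Ru$. We choose $R$ as a function of $\pi_{t-1}$ only. The agent leaves samples in $\Lambda$ unchanged and applies $R$ to the others. After $\tau$ he acts arbitrarily.

Given $x$ and $\mathcal F_{t-1}$, the law of $z^t$ is
$$\alpha_x=(1-\theta)u+\theta\beta_x,\qquad\text{where}\quad\tfrac34c_x+\tfrac14\top\to_R\beta_x.$$
By linearity, $\mathbb E_{x\sim\pi_{t-1}}\alpha_x=u=g$, as Proposition 2 requires.

*The stopping time.* Fix $\sigma\in\Lambda$. At most $16$ pairs in the support of $c_x$ are adjacent to $\sigma$. They contribute at most $\frac34\cdot\frac{16}{8m}=3u(\sigma)$ to $\beta_x(\sigma)$. The wildcard contributes the same amount as it does under the posterior mixture, which is at most $u(\sigma)$. Thus $\beta_x\le4u$ pointwise, and
$$\mathrm{KL}(\alpha_x\|u)\le\chi^2(\alpha_x\|u)=\theta^2\chi^2(\beta_x\|u)\le3\theta^2.$$

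Now $K_t$ equals $m\ln2$ minus the entropy of $\pi_t$. Its expected increase in a round is therefore the conditional mutual information between $x$ and $z^t$. On $\{\tau\ge t\}$ this gives
$$\mathbb E[K_t-K_{t-1}\mid\mathcal F_{t-1}]=\mathbb E_{x\sim\pi_{t-1}}\mathrm{KL}(\alpha_x\|u)\le3\theta^2.$$
Hence $\mathbb EK_{T\wedge\tau}\le3\theta^2T$, and Markov's inequality gives $\Pr[\tau<T]\le486\,\theta^2T/m$. This is below $1/3$ whenever $T<m/(23328\,\epsilon^2)$. Proposition 2 completes the proof. □

For Theorem 5 we need a score for a single Poisson count. Let $\varsigma=-1$ for the omission order and $\varsigma=+1$ for the wildcard order.

**Lemma 1** (Monotone Scores). *Let $r$ exceed a suitable absolute constant, and let $k=\lceil100/\epsilon\rceil$. Put*
$$\lambda=2k+\frac{4k^2}{\ln r}\quad\text{if }\varsigma=-1,\qquad\lambda=\frac k{r^{1/(4k)}-1}\quad\text{if }\varsigma=+1.$$
*There is a function $\psi\ge0$ on the nonnegative integers, with $\varsigma\psi$ nondecreasing, that has the following properties. For $\xi\ge0$ with $1+\varsigma\xi\ge0$, let $X\sim\mathrm{Poi}(\lambda(1+\varsigma\xi))$ and $\Psi(\xi)=\mathbb E\psi(X)$. Then:*

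- *(a) $\Psi$ is continuous and increasing, and $\Psi(0)=1$. If $\Psi(\xi)\le r^3$, then $k\xi\le\min\{\Psi(\xi),\sqrt r\}$.*
- *(b) $\mathbb E\psi(X)^2\le r^{1/4}\Psi(\xi)^2$.*
- *(c) If $\Psi(\xi)>r^3$, then $\psi(X)\ge r^{3/2}$ with probability at least $24/25$.*

*Proof of Lemma 1.* Write $\mu=\mathbb EX$.

*Case $\varsigma=-1$.* Let $\zeta=k/\lambda$, so that $\zeta\le1/2$ and $\lambda\zeta^2\le\frac14\ln r$. Take $\psi(X)=e^k(1-\zeta)^X$. The Poisson generating function gives
$$\Psi(\xi)=e^{k\xi},\qquad\mathbb E\psi(X)^2=e^{\mu\zeta^2}\Psi(\xi)^2.$$
Since $3\ln r\le\sqrt r$ and $\mu\le\lambda$, (a) and (b) follow.

For (c), Chebyshev's inequality gives $X\le\lambda(1-\xi)+5\sqrt\lambda$ with probability at least $24/25$. On this event, using $\ln(1-\zeta)\ge-\zeta-\zeta^2$,
$$\ln\psi(X)\ge k\xi-\lambda\zeta^2-7.5\,\zeta\sqrt\lambda\ge3\ln r-\tfrac14\ln r-4\sqrt{\ln r}\ge\tfrac32\ln r.$$

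*Case $\varsigma=+1$.* Again let $\zeta=k/\lambda$. Now $(1+\zeta)^k=r^{1/4}$ and $\zeta\ge\frac{\ln r}{4k}\ge\frac1k$. Take $\psi(X)=X(X-1)\cdots(X-k+1)/\lambda^k$. Then $\Psi(\xi)=(1+\xi)^k\ge k\xi$. If $\Psi(\xi)\le r^3$, then
$$k\xi\le k(r^{3/k}-1)\le3r^{3/k}\ln r\le\sqrt r,$$
because $k\ge100$. This proves (a). The product formula for falling factorials gives
$$\mathbb E\psi(X)^2=\lambda^{-2k}\sum_{j=0}^k\binom kj^2j!\,\mu^{2k-j}\le\Psi(\xi)^2\Big(1+\frac k\mu\Big)^k,$$
and $\mu\ge\lambda$ proves (b).

For (c), let $y=\sqrt{1+\xi}$, so that $y>(1+\zeta)^6\ge1+6\zeta$. With probability at least $24/25$ we have $X\ge\lambda y^2-5y\sqrt\lambda$. Since $1/\lambda=\zeta/k\le\zeta^2$, this implies
$$(X-k)/\lambda\ge y^2-5y\zeta-\zeta\ge y(y-6\zeta)\ge y.$$
Hence $\psi(X)\ge y^k>r^{3/2}$. □

*Proof of Theorem 5.* For bounded $r$, both parts follow from Theorems 2 and 3. Assume $r$ is large, and take $k,\lambda,\psi$ from Lemma 1.

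*The policy.* Let $T=\lceil10\lambda r\rceil$. For the omission order, this is $O(r/\epsilon+r/(\epsilon^2\ln r))$. For the wildcard order, the inequality $e^y-1\ge ye^{y/2}$ gives $\lambda\le4k^2r^{-1/(8k)}/\ln r$. Together with $k\le101/\epsilon$, this gives the claimed bound.

Using private randomness, the principal proceeds as follows.

1. Draw $J\sim\mathrm{Poi}(\lambda r)$. If $J>T$, accept. Otherwise keep the first $J$ signals.
2. Split each $i\in[r]$ into $n_i=\max\{1,\lceil rg(i)\rceil\}$ cells, for at most $2r$ cells in total. Place each kept signal $i$ in a uniformly random one of its cells.
3. Add an independent $\mathrm{Poi}(\lambda(1-rg(i)/n_i))$ count to each cell of $i$. Let $X_c$ be the final count of cell $c$.
4. Reject iff $Z=\sum_c\psi(X_c)>20r$.

By Markov's inequality, $\Pr[J>T]\le1/10$. We analyze the test as if $J$ rounds were always available, with truthful reports after round $T$, and add $1/10$ to the error.

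*The good agent.* Under truthful reporting every $X_c$ is $\mathrm{Poi}(\lambda)$. So $\mathbb EZ\le2r$, and he is rejected with probability at most $1/10$.

*A bad agent.* In the omission order, manipulation only removes occurrences of elements of $[r]$. In the wildcard order it only adds them. In both cases it can only increase $Z$, so we may assume that he is truthful. The counts are then independent, and a cell $c$ of $i$ has
$$X_c\sim\mathrm{Poi}(\lambda(1+\varsigma\xi_c)),\qquad\xi_c=\varsigma\, r\,(b(i)-g(i))/n_i.$$
In both orders, $d_{\rm DTV}(g,b)=\sum_{i\in[r]}(\varsigma(b(i)-g(i)))_+$. Hence $\sum_c(\xi_c)_+\ge\epsilon r$. Discard the cells with $\xi_c<0$, which only decreases $Z$.

If some cell has $\Psi(\xi_c)>r^3$, then by (c), $Z\ge r^{3/2}>20r$ with probability at least $24/25$.

Otherwise, decrease each $\xi_c$ until $\mathbb E\psi(X_c)$ equals $q_c=\min\{\Psi(\xi_c),\sqrt r\}$, computed from its original value. This makes $Z$ stochastically smaller. By (a), its mean is now $Q=\sum_cq_c\ge k\epsilon r\ge100r$. By (b), its variance is at most $r^{1/4}\sum_cq_c^2\le r^{3/4}Q$. Chebyshev's inequality gives $\Pr[Z\le20r]\le4r^{3/4}/Q\le1/25$.

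In either case the bad agent is accepted with probability at most $1/10+1/25<1/3$.

*Lower bounds.* Theorem 3 gives the bound for the wildcard order. For the omission order, it gives $\Omega(r/(\epsilon^2\ln r))$ when $\epsilon\le1/\ln r$. For larger $\epsilon$ that term is at most $r/\epsilon$. So it remains to prove $T^*=\Omega(r/\epsilon)$.

Let $m=4\lfloor r/4\rfloor$ and $\theta=8\epsilon$. Let $g(i)=\frac1{2m}$ for $i\in[m]$ and $g(\bot)=\frac12$. Choose a uniformly random $D\subseteq[m]$ of size $m/4$. Let $b_D(i)=\frac{1-\theta}{2m}$ for $i\in D$ and $b_D(i)=\frac{1+\theta}{2m}$ for $i\in[m]\setminus D$, with the remaining mass on $\bot$. Then $d_{\rm DTV}(g,b_D)=\epsilon$.

The agent privately *marks* some of his outputs. Let $U$ be the set of $i\in[m]$ that have not yet been output with a mark, and let $\tau$ be the first time $|U|<m/2$. In each round up to $\tau$, he outputs each $i\in[m]$ unmarked with probability $\frac{1-\theta}{2m}$, and marked with probability
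$$\frac\theta{2m}\times\begin{cases}0&i\in D,\\ |U|/(|U|-m/4)&i\in U\setminus D,\\ 1&i\notin U.\end{cases}$$
Elements of $D$ are never marked, so $D\subseteq U$ always. The middle factor is at most $2$, so the total probability of $i$ is at most $b_D(i)$. He can therefore realize these probabilities by hiding samples. The marked probabilities sum to $\theta/2$, so he outputs $\bot$ with probability exactly $1/2$.

Let $\mathcal F_t$ be generated by the first $t$ outputs and their marks. The only outcome whose likelihood depends on $D$ is a marked $i\in U$, and that likelihood is proportional to the indicator of $i\notin D$. By induction, the posterior of $D$ is uniform on the subsets of $U$ of size $m/4$. An element of $U$ thus lies outside $D$ with posterior probability $(|U|-m/4)/|U|$. So, given $\mathcal F_{t-1}$, every $i\in[m]$ is output marked with probability $\frac\theta{2m}$, and the output has law $g$.

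Reaching $\tau$ takes more than $m/2$ marks, and each round produces a mark with probability $\theta/2$. By Markov's inequality, $\Pr[\tau<T]\le\theta T/m$. This is below $1/3$ for $T<m/(24\epsilon)$, and Proposition 2 completes the proof. □
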